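# A Short Proof of the Facet Theorems for the Adjacent Only Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adjacent Only Quadratic Minimum Spanning Tree Problem (AQMSTP) asks for a cheapest spanning tree when costs are charged for edges and for pairs of adjacent edges. For complete graphs with at least six vertices, Pereira and da Cunha stated that two families of inequalities define facets of the associated polytope: lifted triangle inequalities and clique inequalities. Their proofs distinguish thirteen configurations of edges. In this paper, we replace all thirteen by one construction, which serves both families, and obtain a short, self-contained proof for the same graphs. We also correct the statement on clique inequalities. Such an inequality defines a facet if and only if it involves at least three edges.

**Keywords:** quadratic minimum spanning tree problem, polyhedral combinatorics, facets, clique inequalities

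## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n$ vertices. In the quadratic minimum spanning tree problem (QMSTP), a tree pays for each of its edges and for each pair of its edges. In the adjacent only version (AQMSTP), a pair is charged only if its edges share a vertex, as happens when equipment is needed to join two links of a network. Assad and Xu [1] introduced both problems and showed that they are NP-Hard.

The strong AQMSTP formulation of Pereira, Gendreau and da Cunha [8] has one variable for each set of edges meeting at a vertex. By projecting those variables out, and lifting, Pereira and da Cunha [7] obtained two families of valid inequalities, on which they based branch-and-cut algorithms. Their main theoretical results, Theorems 1 and 2 of [7], state that both families define facets when $n\ge 6$.

In this paper, we give a common short proof of these results, again for $n\ge6$. It rests on one observation. For either family, there are edges whose presence makes a tree satisfy the inequality at equality, provided that one endpoint has small degree. A single construction (Lemma 2) keeps such an edge fixed while it isolates the coefficient of a pair of adjacent edges. The construction works whenever the fixed edge has an endpoint outside the pair, so the possible positions of the pair need not be listed.

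One correction is necessary. Theorem 2 of [7] is stated for all sets of edges at a vertex, and its proof excludes only the empty set. The statement is false for sets of one or two edges. We prove it for every other nonempty set, and we prove that the exceptions do not give facets.

Section 2 fixes the notation and discusses earlier work. Section 3 contains the inequalities and all proofs, and Section 4 concludes.

## 2 Literature Review

Throughout, $G$ is complete and $n\ge6$. An edge $uv$ is a set of two vertices, so $e\cup f$ consists of three vertices when $e$ and $f$ are adjacent. We write $\delta(v)$ for the set of edges incident to $v$, and we identify trees with their edge sets.

### 2.1 The AQMSTP polytope

There is a variable $x_e$ for each edge and a variable $y_{ef}=y_{fe}$ for each unordered pair of adjacent edges. The number of variables is
$$d=\frac{n(n-1)}2+\frac{n(n-1)(n-2)}2 .$$
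A spanning tree $T$ gives the point $(x,y)\in\{0,1\}^d$ in which $x$ is the incidence vector of $T$ and $y_{ef}=x_ex_f$. The AQMSTP polytope $\mathcal A$ is the convex hull of these points. It lies in the hyperplane
$$\sum_{e\in E}x_e=n-1. \tag{1}$$

### 2.2 Earlier facet results and techniques

Clique inequalities were introduced by Padberg [6] for the boolean quadric polytope, and were studied for quadratic forest problems by Lee and Leung [4]. The lifted triangle inequalities appear in the work of Fischer and Helmberg [3] on the symmetric quadratic traveling salesman problem. These results concern other polytopes, and we do not use them.

To our knowledge, the only earlier facet proofs for these two families on $\mathcal A$ are those of [7]. They follow the standard indirect method [5], which determines all equations that hold on a face. Coefficients of $y$ are shown to vanish by comparing four trees. The initial tree is specified by a separate drawing in each of eight cases for the first theorem and five for the second. Further exchange arguments then relate the remaining coefficients.

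We keep the indirect method and the comparison of four trees. That comparison is also used by Ćustić and Punnen [2], who call the common part of the four trees a *backbone*. Our Lemma 3 is a form of the well-known fact that a linear cost which is constant on the spanning trees of a complete graph has equal coefficients (see [2, Proposition 9]). Our contribution is the choice of backbone in Lemma 2, which removes the case analysis, and the exact range of Theorem 2.

## 3 Polyhedral study

### 3.1 Valid inequalities

A spanning tree is *tight* for an inequality if its point satisfies the inequality at equality.

For distinct vertices $u,v,w$, the *lifted triangle inequality* is
$$y_{uv,uw}+y_{uv,vw}\le x_{uv}. \tag{2}$$
This is inequality (37) of [7], in the form used in the proof given there: the edge on the right is the one common to both terms on the left. It is valid because no tree contains a triangle. A tree is tight for (2) exactly when it avoids $uv$, contains $uw$, or contains $vw$.

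For a vertex $r$ and a set $E'\subseteq\delta(r)$, the *clique inequality* is
$$\sum_{\{e,f\}\subseteq E'}y_{ef}\ \ge\ \sum_{e\in E'}x_e-1, \tag{3}$$
where the first sum runs over pairs of distinct edges. This is inequality (36) of [7]. If a tree has $k$ edges in $E'$, the slack is $\binom k2-k+1=(k-1)(k-2)/2\geq 0$. Hence (3) is valid, and a tree is tight for it exactly when it has one or two edges in $E'$.

### 3.2 Facet proofs

For $(a,b)\in\mathbb R^d$ and a spanning tree $T$, let
$$a(T)=\sum_{e\in T}a_e,\qquad \varphi(T)=a(T)+\sum_{\substack{\{e,f\}\subseteq T\\ e,f\text{ adjacent}}}b_{ef}.$$
Thus $\varphi(T)$ is the value of $ax+by$ at the point of $T$. We first state the indirect method in the form we need.

**Lemma 1.** *Consider a valid inequality for $\mathcal A$ for which some spanning tree is not tight. Suppose that the vectors $(a,b)$ with $\varphi(T)=0$ for all tight trees $T$ form a space of dimension at most one. Then the inequality defines a facet, and $\dim\mathcal A=d-1$.*

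*Proof.* By hypothesis, the points of the tight trees have rank at least $d-1$. They lie in the hyperplane (1), which misses the origin, so the face that they span has dimension at least $d-2$. This face is proper, and $\dim\mathcal A\le d-1$ by (1). Both bounds are therefore attained. ∎

The next lemma treats the coefficients of $y$ for both families.

**Lemma 2.** *Let $e$ and $f$ be adjacent edges, and let $rs$ be an edge not contained in $e\cup f$. Suppose that $\varphi(T)=0$ for every spanning tree $T$ that contains $rs$ and in which $r$ either has degree at most two or is incident to exactly $rs$, $e$ and $f$. Then $b_{ef}=0$.*

*Proof.* Write $e=pv$ and $f=qv$. At most one of $r,s$ lies in $\{p,v,q\}$, so by the symmetry between $p$ and $q$ we may assume that $q\notin\{r,s\}$. Let $P=\{r,s\}$ if $p\in\{r,s\}$, and $P=\{p\}$ otherwise. Let $W=V\setminus(P\cup\{q\})$. Then $v\in W$, $|W|\ge n-3\ge3$, and one of $P,W$ contains both $r$ and $s$.

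Take a path with vertex set $P$ and a path with vertex set $W$, such that the one through $r$ begins with $r,s$. Together with the isolated vertex $q$, they form a spanning forest $F$ with three components, in which $rs$ is the only edge at $r$. Choose distinct $i,j\in W\setminus\{v\}$, and consider the four spanning trees
$$T_{g,h}=F+g+h,\qquad g\in\{pv,pi\},\quad h\in\{qv,qj\}.$$

Since $p,q,v,i,j$ are distinct, $g$ and $h$ are adjacent only when $(g,h)=(e,f)$. So at most one of $g,h$ is incident to $r$, unless they are $e$ and $f$. The hypothesis therefore applies to all four trees, and
$$0=\varphi(T_{pv,qv})-\varphi(T_{pv,qj})-\varphi(T_{pi,qv})+\varphi(T_{pi,qj}).$$
Every term of $\varphi(T_{g,h})$ that does not involve both $g$ and $h$ cancels in this sum. The only term left is $b_{ef}$. ∎

The last lemma treats the coefficients of $x$.

**Lemma 3.** *Let $rs$ be an edge. Suppose that $a(T)=0$ for every spanning tree $T$ in which $r$ is a leaf attached to $s$. Then $a$ takes a single value $\gamma$ on $E\setminus\delta(r)$, and $a_{rs}=-(n-2)\gamma$.*

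*Proof.* Let $i,j,k$ be distinct vertices other than $r$. Let $T$ consist of $rs$ and all edges of $G-r$ at $k$. The hypothesis applies to both $T$ and $T-kj+ij$, so $a_{kj}=a_{ij}$. Hence adjacent edges of $G-r$ have equal coefficients, and so all its edges have the same coefficient $\gamma$. Finally, $0=a(T)=a_{rs}+(n-2)\gamma$. ∎

**Theorem 1.** *For a complete graph with $n\ge6$ vertices, every inequality (2) defines a facet of $\mathcal A$.*

*Proof.* Let $\Delta=\{uv,uw,vw\}$, and fix a vertex $t\notin\{u,v,w\}$. A tree that contains $uv$ and has $w$ as a leaf attached to $t$ is not tight. Suppose that $\varphi$ vanishes on all tight trees.

Let $e,f$ be adjacent edges, not both in $\Delta$. Then one of $uw,vw$ is not contained in $e\cup f$. Every tree containing that edge is tight, so $b_{ef}=0$ by Lemma 2.

A tree in which $u$ is a leaf attached to $t$ avoids $uv$ and $uw$. It is therefore tight and satisfies $a(T)=\varphi(T)=0$. By Lemma 3, $a$ equals some $\gamma$ on $E\setminus\delta(u)$, and $a_{ut}=-(n-2)\gamma$. By symmetry, $a$ is constant on $E\setminus\delta(v)$. Both sets contain $wt$, so $a_e=\gamma$ for every $e\ne uv$. Taking $e=ut$ gives $\gamma=0$.

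Each pair of edges of $\Delta$ extends to a spanning tree, and that tree is tight. The three pairs give
$$b_{uw,vw}=0,\qquad b_{uv,uw}=b_{uv,vw}=-a_{uv}.$$
Thus $(a,b)$ is determined by $a_{uv}$, and Lemma 1 applies. ∎

**Corollary 1.** *For $n\ge6$, the dimension of $\mathcal A$ is $\frac{n(n-1)}2+\frac{n(n-1)(n-2)}2-1$.*

*Proof.* This is the second conclusion of Lemma 1, whose hypotheses were just verified. ∎

**Theorem 2.** *For a complete graph with $n\ge6$ vertices and a set $E'\subseteq\delta(r)$, inequality (3) defines a facet of $\mathcal A$ if and only if $|E'|\ge3$.*

*Proof.* Let $|E'|\ge3$. The tree $\delta(r)$ is not tight. Suppose that $\varphi$ vanishes on all tight trees.

Let $e,f$ be adjacent edges, not both in $E'$. The edges of $E'$ cover at least four vertices, so some $rs\in E'$ is not contained in $e\cup f$. The trees in the hypothesis of Lemma 2 contain $rs$ and at most one other edge of $E'$. They are tight, so $b_{ef}=0$.

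For any $rs\in E'$, a tree in which $r$ is a leaf attached to $s$ is tight and satisfies $a(T)=\varphi(T)=0$. By Lemma 3, $a$ equals some $\gamma$ on $E\setminus\delta(r)$ and equals $-(n-2)\gamma$ on $E'$.

Now let $rs\in E'$ and $t\notin\{r,s\}$. Add $rs$ and $rt$ to a spanning tree of $G-\{r,t\}$. The resulting tree is tight, so
$$0=(n-3)\gamma+a_{rs}+a_{rt}+b_{rs,rt}=-\gamma+a_{rt}+b_{rs,rt}.$$
If $rt\notin E'$, this gives $a_{rt}=\gamma$. If $rt\in E'$, it gives $b_{rs,rt}=(n-1)\gamma$. Thus $(a,b)$ is determined by $\gamma$, and Lemma 1 applies.

Conversely, let $|E'|\le2$, and choose distinct $s,t$ with $E'\subseteq\{rs,rt\}$. Every tree that is tight for (3) contains $rs$ or $rt$, and so is tight for (2) with $(u,v,w)=(s,t,r)$. For $z\notin\{r,s,t\}$, the tree $\delta(z)$ is tight for that inequality (2) but not for (3). The face defined by (3) is therefore strictly contained in a proper face of $\mathcal A$, and it is not a facet. ∎

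## 4 Conclusions

For complete graphs with at least six vertices, we proved that all lifted triangle inequalities define facets of the AQMSTP polytope, and that a clique inequality does so exactly when it involves at least three edges. The dimension of the polytope follows from the same argument. Both facet proofs have the same three steps. Lemma 2 eliminates the coefficients of $y$ outside the edges of the inequality, Lemma 3 determines most coefficients of $x$, and one direct evaluation gives the rest. The clique inequalities on one or two edges remain valid, so the correction to [7] does not affect the validity of the formulations used there.
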